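\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}

\begin{document}

\title{Sharp Gain Bounds for Goldbeter-Type\\ Circadian Models Without Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Angeli and Sontag derived global stability of Goldbeter's circadian model from
a small-gain condition that allows arbitrary delays. We determine how far their
gain bound can be raised when there is no delay, for models with Goldbeter's
reaction scheme and smooth monotone rate laws satisfying their capacity
conditions. If gain is computed from the Jacobian and maximized over an
attracting box, the best bound is $\sec^5(\pi/5)\approx 2.885$. This comes from
a global secant criterion for nonlinear chains of reversible reactions, in
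which the monotone backward rates are arbitrary. If gain is read from the
steady-state characteristics, the bound $1$ cannot be raised at all: whenever
the small-gain condition fails strictly, some delay-free model in the class has
the same characteristics and a stable limit cycle.
\end{abstract}

\section{Introduction}

Goldbeter's model of the {\em Drosophila\/} clock~\cite{G95} is a negative
feedback loop of five species. The {\em per\/} mRNA is translated, and the
protein is phosphorylated twice and carried into the nucleus, where it
represses its own gene. Phosphorylation and transport are reversible.
Angeli and Sontag~\cite{AS04} split the loop into two monotone systems and
applied their small-gain theorem~\cite{AS03}: if the scalar ``spiderweb''
iteration formed from the two steady-state characteristics converges, then so
do all solutions, whatever the delay in the loop. The iteration converges at
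transcription rate $v_s=0.4$ and does not converge at $v_s=0.5$. When its fixed
point is repelling, suitable delays produce periodic orbits~\cite{AS08,E07}.
Goldbeter's equations have no delay, however, and one expects five first-order
stages to tolerate a gain well above one.

In this note we find out how much they tolerate. We allow general monotone rate
laws, subject to the conditions under which~\cite{AS04} obtains characteristics
(Section~\ref{model}). Write
\[
\sigma_n=\sec^n(\pi/n),\qquad\mbox{so that}\quad
\sigma_5=(\sqrt5-1)^5=2.885\ldots
\]
The answer depends on what is meant by gain.
\begin{itemize}
\item
For the loop gain of the Jacobian, maximized over an attracting box, the best
bound is $\sigma_5$ (Propositions~\ref{main} and~\ref{sharp}). The test does
not involve the phosphorylation or dephosphorylation rates. It follows from
Theorem~\ref{chain}, which gives the bound $\sigma_n$ for reversible chains of
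any length $n\ge3$.
\item
For the slope of the spiderweb map, the best bound is $1$. Indeed, if the
iteration strictly expands some interval, then the rate laws for mRNA and for
nuclear transport can be changed so that both characteristics stay the same and
a stable limit cycle appears (Theorem~\ref{osc}). No delay and no species are
added. The new rate laws are monotone, but not of Michaelis--Menten type.
\end{itemize}
Both results apply to the divergent diagram drawn in~\cite{AS04} for $v_s=0.5$.
Goldbeter's delay-free model is globally asymptotically stable there, while
another delay-free model with exactly that diagram oscillates.

The constant $\sigma_n$ is classical for linearized
loops~\cite{TO78,T91}. Arcak and Sontag~\cite{ArS06} made the secant criterion
global for nonlinear {\em irreversible\/} chains, using a weighted sum of
integrals of the rate laws as a Lyapunov function. Their extension to general
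graphs~\cite{ArS08} assigns a separate gain to each forward and backward rate,
so it leads to a condition that depends on the phosphorylation kinetics. Wang,
De~Leenheer and Sontag~\cite{WDS10} treated tridiagonal systems under negative
feedback, Goldbeter's among them, by Poincar\'e--Bendixson theory and compound
matrices; their test also needs bounds on the individual rates. We borrow the
weights and the final quadratic estimate from~\cite{ArS06}. The new step is the
minimax formula~(\ref{minimax}), which absorbs the backward reactions with no
loss in the constant. As for the lower bound, a locally stable loop is known to
be able to oscillate if its characteristic is steep away from the
equilibrium~\cite{JAS08}. In Theorem~\ref{osc} the characteristics are
prescribed, and the spiderweb map may have slope below $1+\eta$ everywhere, for
any $\eta>0$.

\section{The Model}\label{model}

We consider the following equations on $\R_{\ge0}^5$, with $k_s>0$:
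\begin{equation}\label{sys}
\begin{aligned}
\dot M&=g(P_N)-\delta(M)\\
\dot P_0&=k_sM-\alpha_0(P_0)+\beta_0(P_1)\\
\dot P_1&=\alpha_0(P_0)-\beta_0(P_1)-\alpha_1(P_1)+\beta_1(P_2)\\
\dot P_2&=\alpha_1(P_1)-\beta_1(P_2)-\alpha_2(P_2)-\gamma_2(P_2)+\gamma_3(P_N)\\
\dot P_N&=\gamma_2(P_2)-\gamma_3(P_N).
\end{aligned}
\end{equation}
Here $M$ is mRNA, $P_i$ is protein carrying $i$ phosphate groups, and $P_N$ is
nuclear protein. We call the model {\em admissible\/} if:
\begin{itemize}
\item all rate laws are $C^1$ on $[0,\infty)$ and $C^\infty$ on $(0,\infty)$;
\item $\delta,\alpha_i,\beta_i,\gamma_i$ vanish at $0$ and have positive
derivatives on $[0,\infty)$, while $g>0$ and $g'<0$ on $(0,\infty)$;
\item the $\alpha_i,\beta_i$ are bounded and the $\gamma_i$ are unbounded;
\item the capacity conditions of~\cite{AS04} hold, namely
\begin{gather*}
\alpha_2(\infty)+\beta_i(\infty)<\alpha_i(\infty)\quad(i=0,1),\\
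\alpha_0(\infty)+\beta_1(\infty)<\alpha_1(\infty)+\beta_0(\infty),\\
g(0)<\delta(\infty),\qquad
\bar M:=\delta^{-1}(g(0))<\alpha_2(\infty)/k_s.
\end{gather*}
\end{itemize}

Goldbeter's rate laws are $\gamma_2(s)=k_1s$, $\gamma_3(s)=k_2s$,
\[
g(s)=\frac{v_sK_I^\nu}{K_I^\nu+s^\nu},\qquad
\delta(s)=\frac{v_ms}{k_m+s},\qquad
\alpha_2(s)=\frac{v_ds}{k_d+s},
\]
with $\alpha_0,\beta_0,\alpha_1,\beta_1$ equal to $V_js/(K_j+s)$ for
$j=1,2,3,4$ respectively. His constants, other than $v_s$, are:
\begin{center}
\begin{tabular}{||c|c||c|c||c|c||}
\hline
$v_m$&0.65&$k_1$&1.9&$V_1$&3.2\\
$k_m$&0.5&$k_2$&1.3&$V_2$&1.58\\
$v_d$&0.95&$K_I$&1&$V_3$&5\\
$k_d$&0.2&$\nu$&4&$V_4$&2.5\\
$k_s$&0.38&&&$K_1,\dots,K_4$&2\\
\hline
\end{tabular}
\end{center}
With these values the model is admissible for $0<v_s<13/24$.

\subsubsection*{Characteristics}

If $P_N$ is held at a value $u$, then $M$ converges to $m(u)=\delta^{-1}(g(u))$.
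If $M$ is held at a value with $k_sM<\alpha_2(\infty)$, then the last four
equations have a globally asymptotically stable
equilibrium~\cite[Theorem~1]{AS04}. We denote it by
$p(M)=(p_0,p_1,p_2,p_N)(M)$. Each component is strictly increasing, and
\[
p_2(M)=\alpha_2^{-1}(k_sM),\qquad p_N=\ell\circ p_2,\qquad
\mbox{where }\ \ell=\gamma_3^{-1}\circ\gamma_2 .
\]
The maps $m$ and $p$ are the {\em characteristics}, and $S=m\circ p_N$ is the
{\em spiderweb map}. It is a decreasing map of $[0,\bar M]$ into itself. Its
fixed point $M^*\in(0,\bar M)$ gives the unique equilibrium
$(M^*,p(M^*))$ of~(\ref{sys}). The small-gain condition asks that all orbits of
$S$ converge to $M^*$. Since $S\circ S$ is increasing and
$S(S(\bar M))<\bar M$, this is equivalent to
\begin{equation}\label{sg}
S(S(b))<b\qquad\mbox{for all } b\in(M^*,\bar M].
\end{equation}
It holds, in particular, if $\max|S'|<1$.

Let ${\cal B}$ be the box $0\le M\le\bar M$, $0\le P\le p(\bar M)$. It contains
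the equilibrium in its interior. We have $\dot M\le\delta(\bar M)-\delta(M)$,
and the protein equations are cooperative. Comparison with constant inputs
$M\equiv\bar M+\eta$, for small $\eta\ge0$, therefore shows that ${\cal B}$ is
forward invariant and that every solution is bounded and has its omega-limit
set in ${\cal B}$.

\subsubsection*{Gains}

The static loop gain of the Jacobian of~(\ref{sys}) at a given state is
\[
G=\frac{k_s}{\delta'(M)}\cdot\frac{\gamma_2'(P_2)}{\alpha_2'(P_2)}\cdot
\frac{|g'(P_N)|}{\gamma_3'(P_N)},
\qquad\mbox{and we put}\quad \Gamma=\max_{\cal B}G .
\]
At the equilibrium, $G=|S'(M^*)|$. A tilde on a variable or on a rate will
denote its deviation from its equilibrium value. We also use the chord gains
\[
L_1=\sup\frac{k_s\tilde M}{\tilde\delta},\qquad
L_2=\sup\frac{\tilde\gamma_2}{\tilde\alpha_2},\qquad
L_3=\sup\frac{-\tilde g}{\tilde\gamma_3},
\]
each supremum being taken over the points of ${\cal B}$ at which the
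denominator is nonzero. They are positive and finite, and Cauchy's mean value
theorem gives $L_1L_2L_3\le\Gamma$.

\section{Reversible Chains and the Secant Condition}

\begin{proposition}\label{main}
Suppose that~(\ref{sys}) is admissible and that $L_1L_2L_3<\sigma_5$, as is
the case if $\Gamma<\sigma_5$. Then its equilibrium is globally asymptotically
stable on $\R^5_{\ge0}$.
\end{proposition}

We deduce this from a theorem on chains of any length. In the theorem the
equilibrium is at the origin, $J_i$ is the net flux from species $i$ to species
$i+1$, and $R_i$ is a side loss.

\begin{theorem}\label{chain}
Let $n\ge3$ and $X=I_1\times\dots\times I_n$, where each $I_i$ is a closed
interval, possibly unbounded, with $0$ in its interior. Suppose that $X$ is
forward invariant for the system
\begin{equation}\label{ch}
\dot x_i=J_{i-1}-J_i-R_i(x),\qquad i=1,\dots,n,
\end{equation}
in which all functions are locally Lipschitz and:
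\begin{itemize}
\item[(H1)] for $1\le i<n$, $J_i=J_i(x_i,x_{i+1})$ is nondecreasing in $x_i$
and nonincreasing in $x_{i+1}$, and $sJ_i(s,0)>0$ for $s\ne0$;
\item[(H2)] $J_n=J_n(x_n)$ is nondecreasing, $sJ_n(s)>0$ for $s\neq0$, and
$J_0=-\kappa J_n(x_n)$ for a constant $\kappa>0$;
\item[(H3)] $x_iR_i(x)\ge0$ for all $i$ and all $x\in X$.
\end{itemize}
If $\kappa<\sigma_n$, then the origin is globally asymptotically stable on $X$.
\end{theorem}

The bound is exact for every $n$: for $J_i=x_i$, $R_i=0$ and $\kappa=\sigma_n$,
the system is linear, with eigenvalues $\pm\sqrt{-1}\tan(\pi/n)$.

\begin{proof}
Put $r=\kappa^{1/n}$, so that $r\cos(\pi/n)<1$. We look for a Lyapunov function
\[
V(x)=\sum_{i=1}^n\int_0^{x_i}\varphi_i(s)\,ds .
\]
For an irreversible chain one takes $\varphi_i=r^{2i}J_i$. That choice is not
available here, because $J_i$ depends on $x_{i+1}$. Instead we set
$\varphi_n=r^{2n}J_n$ and, for $i=n-1,\dots,1$,
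\begin{equation}\label{minimax}
\varphi_i(s)=\inf_{w\in I_{i+1}}\ \max\bigl\{\varphi_{i+1}(w),\
r^{2i}J_i(s,w)\bigr\}.
\end{equation}

We claim that each $\varphi_i$ is finite and nondecreasing, with
$\varphi_i(0)=0$ and $s\varphi_i(s)>0$ for $s\ne0$, and that for $i<n$ and all
$s\in I_i$, $w\in I_{i+1}$,
\begin{equation}\label{between}
\min\bigl\{\varphi_{i+1}(w),r^{2i}J_i(s,w)\bigr\}\le\varphi_i(s)\le
\max\bigl\{\varphi_{i+1}(w),r^{2i}J_i(s,w)\bigr\}.
\end{equation}
For $i=n$ this follows from (H2). Assume it for $i+1$. The upper bound
in~(\ref{between}) is part of the definition. For the lower bound, take any
$w'\in I_{i+1}$. If $w'\ge w$ then $\varphi_{i+1}(w')\ge\varphi_{i+1}(w)$, and
if $w'\le w$ then $J_i(s,w')\ge J_i(s,w)$. In both cases the maximum at $w'$ is
at least the minimum at $w$. This proves~(\ref{between}), and with it
finiteness. The function $\varphi_i$ is nondecreasing because each
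$J_i(\cdot,w)$ is. Taking $s=w=0$ in~(\ref{between}) gives $\varphi_i(0)=0$. If
$s>0$, then $J_i(s,w)$ and $\varphi_{i+1}(w)$ are both positive for small
$w>0$, so $\varphi_i(s)>0$. The case $s<0$ is symmetric, and the claim follows.

Thus $V$ is continuous, convex and positive definite, and its sublevel sets are
compact. Write $\varphi_i$ for $\varphi_i(x_i)$. Along a solution, $V$ is
absolutely continuous and $\dot V=\sum_i\varphi_i\dot x_i$ almost everywhere.
(The integral form of this identity holds for continuous $\varphi_i$, and
extends to monotone ones by bounded pointwise approximation.)

By~(\ref{between}), the number $\varphi_i$ lies between $\varphi_{i+1}$ and
$r^{2i}J_i$. Hence $(\varphi_{i+1}-\varphi_i)(r^{2i}J_i-\varphi_i)\le0$, that
is,
\begin{equation}\label{key}
(\varphi_{i+1}-\varphi_i)\,J_i\le
r^{-2i}(\varphi_{i+1}-\varphi_i)\,\varphi_i .
\end{equation}
Also $\varphi_iR_i\ge0$, by (H3). Put $y_i=r^{-i}\varphi_i$, so that
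$J_n=r^{-n}y_n$ and $J_0=-y_n$. Summing by parts and using~(\ref{key}), we get
\begin{align*}
\dot V&\le\varphi_1J_0+\sum_{i=1}^{n-1}(\varphi_{i+1}-\varphi_i)J_i
-\varphi_nJ_n\\
&\le-|y|^2+r\,(y_1y_2+\dots+y_{n-1}y_n-y_ny_1).
\end{align*}
The last bracket is $y^TCy$, where $Cy=(-y_n,y_1,\dots,y_{n-1})$. The matrix
$C$ is orthogonal and $C^n=-I$, so the eigenvalues of its symmetric part are at
most $\cos(\pi/n)$. Therefore
\begin{equation}\label{decay}
\dot V\le-\bigl(1-r\cos(\pi/n)\bigr)\,|y|^2 .
\end{equation}
It follows that solutions are bounded and that the origin is stable. If $V$ did
not tend to zero along some solution, then $|x|$ would stay bounded away from
zero. So would $|y|$, since the $\varphi_i$ are monotone and vanish only at
$0$. This contradicts~(\ref{decay}), because $V\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{main}]
Use the coordinates
\[
x=\bigl(L_1\tilde M,\ \tilde P_0,\ \tilde P_1,\ \tilde P_2,\
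(1+1/L_2)\tilde P_N\bigr).
\]
Then~(\ref{sys}) takes the form~(\ref{ch}), with $R_2=R_3=0$ and
\begin{align*}
J_0&=L_1\tilde g, & J_1&=k_s\tilde M, & J_2&=\tilde\alpha_0-\tilde\beta_0,\\
J_3&=\tilde\alpha_1-\tilde\beta_1, &
J_4&=(1+1/L_2)\tilde\gamma_2-\tilde\gamma_3, & J_5&=-\tilde g/(L_2L_3),\\
R_1&=L_1\tilde\delta-k_s\tilde M, &
R_4&=\tilde\alpha_2-\tilde\gamma_2/L_2, &
R_5&=(\tilde\gamma_3+\tilde g/L_3)/L_2 .
\end{align*}
Conditions (H1) and (H2) hold with $\kappa=L_1L_2L_3$, and (H3) holds on
${\cal B}$ by the definition of the $L_j$. So the equilibrium is asymptotically
stable and attracts all of ${\cal B}$. The omega-limit set of an arbitrary
solution is a nonempty closed invariant subset of ${\cal B}$, and hence
contains the equilibrium. By stability, the solution converges to it.
\end{proof}

The conservation of mass built into~(\ref{ch}) can be arranged by scaling
whenever a tridiagonal system is additively coupled. For such systems, the
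linear secant condition at every point implies global stability.

\begin{corollary}
Consider, for $n\ge3$, a $C^1$ system
\[
\dot x_i=a_{i-1}(x_{i-1})-d_i(x_i)+b_{i+1}(x_{i+1}),\qquad i=1,\dots,n,
\]
where $b_{n+1}=0$ and $a_0(x_0)$ stands for a strictly decreasing function
$g(x_n)$. Let $X$ be a compact forward-invariant box with an equilibrium in its
interior, on which $a_1',\dots,a_{n-1}'>0$ and $b_2',\dots,b_n'\ge0$. Let
$T(x)$ be the Jacobian with the term $g$ left out. Suppose that, for every
$x\in X$, the matrix $T(x)$ is Hurwitz and
\[
G(x):=|g'(x_n)|\,\bigl(-T(x)^{-1}\bigr)_{n1}<\sigma_n .
\]
Then the equilibrium is globally asymptotically stable on $X$.
\end{corollary}

\begin{proof}
We may assume that the equilibrium is $0$ and that all the functions vanish
there. Put $b_1=0$. The matrix $-T(x)$ is a nonsingular M-matrix, so its leading
principal minors $\Delta_i$ are positive. Let $h_0=0$, $h_1=1$, and
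$h_{i+1}=\Delta_i/(a_1'\cdots a_i')$ for $1\le i<n$; the latter is a positive
function of $x_1,\dots,x_i$. The recursion for tridiagonal determinants and
Cramer's rule give
\[
h_{i+1}a_i'=h_id_i'-h_{i-1}b_i'\quad(i<n),\qquad
G=\frac{|g'|}{h_nd_n'-h_{n-1}b_n'},
\]
the last denominator being positive. Choose $x_1$ to minimize $h_2$, then $x_2$
to minimize $h_3$, and so on, and from now on let $h_2,\dots,h_n$ be the
resulting constants. Let $\kappa=\max_XG$. Then
\[
R_i=h_id_i-h_{i-1}b_i-h_{i+1}a_i\quad(i<n),\qquad
R_n=h_nd_n-h_{n-1}b_n+g/\kappa
\]
have nonnegative derivatives. With $J_0=g$, $J_n=-g/\kappa$ and
$J_i=h_{i+1}a_i-h_ib_{i+1}$ otherwise, we have $h_i\dot x_i=J_{i-1}-J_i-R_i$.
Theorem~\ref{chain} applies in the variables $h_ix_i$.
\end{proof}

\section{Closing the Loop with Goldbeter's Rate Laws}

The oscillations simulated in~\cite{AS04} at $v_s=0.5$ use a delay. They cannot
occur without one.

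\begin{proposition}\label{table}
With the constants in the table and $0<v_s\le0.5$, the delay-free
model~(\ref{sys}) is globally asymptotically stable. At $v_s=0.5$ one has
$|S'(M^*)|>1$, so the small-gain condition fails.
\end{proposition}

\begin{proof}
A constant transcription rate $v$ gives the steady state
$P_N=76v/(65(13-24v))$. Write $\bar P=p_N(\bar M)$, $P^*=p_N(M^*)$ and
$z=(P^*)^4$. Taking $v=v_s$ and $v=v_s/(1+z)$, we find
\begin{equation}\label{PP}
\bar P=\frac{76\,v_s}{65\,(13-24v_s)},\qquad
P^*=\frac{76\,v_s}{65\,(13-24v_s+13z)} .
\end{equation}
Since $v_s\le0.5$, it follows that
\[
\bar P\le\frac{38}{65},\qquad P^*(1+13z)\le\frac{38}{65},\qquad
\frac{\bar P}{P^*}\le1+13z .
\]
Now $0.4<13\,(0.419)^4<0.401$ and $0.419\times1.4>38/65$. So $P^*<0.419$, and
$\bar P/P^*<1.401$.

The functions $\delta$ and $\alpha_2$ are concave. So is $g$ on $[0,\bar P]$,
because $\bar P^4<3/5$. The three chord gains are therefore attained at the
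upper corner of ${\cal B}$:
\[
L_1=\frac{k_s(\bar M-M^*)}{v_s-g(P^*)},\quad
L_2=\frac{k_2(\bar P-P^*)}{k_s(\bar M-M^*)},\quad
L_3=\frac{g(P^*)-g(\bar P)}{k_2(\bar P-P^*)} .
\]
Hence
\[
L_1L_2L_3=\frac{g(P^*)-g(\bar P)}{v_s-g(P^*)}
=\frac{\bar P^4-z}{z(1+\bar P^4)}<1.401^4-1<2.86<\sigma_5,
\]
and Proposition~\ref{main} applies.

Let $v_s=0.5$. Then $p_N\circ m$ is the map $u\mapsto38/(65(1+13u^4))$, so
$|S'(M^*)|=52z/(1+13z)$. From $0.41\,(1+13\,(0.41)^4)<38/65$ we get $P^*>0.41$.
Thus $z>1/39$, and $|S'(M^*)|>1$.
\end{proof}

On the other hand, Goldbeter's rate laws already show that $\sigma_5$ cannot be
replaced by a larger number.

\begin{proposition}\label{sharp}
For every $\kappa>\sigma_5$ there are positive constants in Goldbeter's rate
laws, with a real Hill exponent $\nu>1$, for which~(\ref{sys}) is admissible,
$\Gamma<\kappa$, and there is a nonconstant periodic solution.
\end{proposition}

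\begin{proof}
For large $\Lambda$, take $V_2=V_4=k_s=k_2=1$ and
\begin{gather*}
v_m=k_m=v_d=k_d=K_2=K_4=\Lambda,\qquad k_1=K_I=1/\Lambda,\\
V_1=K_1=2\Lambda,\qquad V_3=K_3=3\Lambda .
\end{gather*}
Define $\theta>0$ by $\theta^\nu=(\nu-1)/(\nu+1)$, and let
$v_s=\theta(1+\theta^\nu)$. We keep $\nu$ near $\nu_0=2\sigma_5+1$. The model
is admissible for large $\Lambda$. In terms of $y=\Lambda P_N$, it depends
smoothly on $(\nu,1/\Lambda)$, and at $1/\Lambda=0$ it becomes
\begin{gather*}
\dot M=\frac{v_s}{1+y^\nu}-M,\qquad \dot P_0=M-P_0,\\
\dot P_1=P_0-P_1,\qquad \dot P_2=P_1-P_2,\qquad \dot y=P_2-y .
\end{gather*}
All coordinates of the equilibrium of this system equal $\theta$. This is the
inflection point of $v_s/(1+y^\nu)$, where the absolute slope takes its largest
value $(\nu-1)/2$. Since $\bar M$ and $p_2(\bar M)$ stay bounded, $\Gamma$
tends to $(\nu-1)/2$ as $\Lambda\to\infty$, uniformly for $\nu$ near $\nu_0$.

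The limiting characteristic equation is $(1+s)^5=-(\nu-1)/2$. At $\nu=\nu_0$ a
simple pair of roots crosses the imaginary axis transversally, and the other
three roots have negative real part. For large $\Lambda$ the same happens at
some $\nu_\Lambda$, with $\nu_\Lambda\to\nu_0$. By Hopf's theorem, there are
nonconstant periodic solutions for values of $\nu$ in every neighborhood of
$\nu_\Lambda$. For large $\Lambda$ and a small neighborhood, these models have
$\Gamma<\kappa$.
\end{proof}

\section{Oscillations with Prescribed Characteristics}

An attraction of the small-gain test is that it needs only steady-state data,
whereas $\Gamma$ and the $L_j$ involve the rate laws themselves. It is natural
to ask whether $\max|S'|<\sigma_5$, or at least $\max|S'|<1+\eta$ for some
fixed $\eta>0$, is enough for stability without delay. It is not.

\begin{theorem}\label{osc}
Let~(\ref{sys}) be admissible, and suppose that~(\ref{sg}) fails strictly:
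$S(S(b))>b$ for some $b\in(M^*,\bar M]$. Then $g,\delta,\gamma_2,\gamma_3$ can
be replaced, keeping $k_s$ and all the $\alpha_i,\beta_i$, so that the new
model is admissible, has the same characteristics $m$ and $p$, and has an
orbitally exponentially stable nonconstant periodic solution.
\end{theorem}

The idea is to make mRNA decay and nuclear export nearly constant over the
range of the oscillation. Then $M$ and $P_N$ form an almost undamped
oscillator, which the lag of the phosphorylation chain keeps excited.

\begin{proof}
We begin with the new rate laws. Let $A,B:[0,\infty)\to\R$ be smooth functions
with positive derivatives, $B$ being unbounded, and let $\eps>0$. Put
\[
\hat\delta=\eps\,(A-A(0)),\quad \hat g=\hat\delta\circ m,\quad
\hat\gamma_3=\eps\,(B-B(0)),\quad \hat\gamma_2=\hat\gamma_3\circ\ell .
\]
This replacement changes neither $m$ nor $\ell$. So the new model is admissible
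and has the same characteristics. Its first and last equations are
\begin{equation}\label{slow}
\dot M=\eps\,[A(m(P_N))-A(M)],\qquad
\dot P_N=\eps\,[B(\ell(P_2))-B(P_N)].
\end{equation}

Choose $a$ slightly larger than $S(b)$, so that $a<b<S(a)$, and then $a',b'$
with
\begin{equation}\label{order}
0<S(b)<a'<a<b<b'<S(a)<\bar M .
\end{equation}
Let $A_0$ be a smooth function that vanishes on $[a',b']$ and has positive
derivative elsewhere. Let $B_0$ be a function of the same kind for the interval
$[p_N(a),p_N(b)]$. We take $A=A_0+\eps A_1$ and $B=B_0+\eps B_1$, where
$A_1,B_1$ have positive derivatives, do not depend on $\eps$, and will be chosen
below. We work in the open rectangle
\[
W=(a',b')\times(p_N(a),p_N(b))
\]
of the $(M,P_N)$-plane, on which $A_0(M)=B_0(P_N)=0$. By~(\ref{order}), $W$
contains the closed rectangle $Q=[a,b]\times[m^{-1}(b'),m^{-1}(a')]$. Write
\[
U(P_N)=A_0(m(P_N)),\qquad Z(M)=B_0(p_N(M)).
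\]
These functions vanish on the respective sides of $Q$, and $U'<0$, $Z'>0$
outside those sides.

Next we eliminate the fast variables $\xi=(P_0,P_1,P_2)$. They satisfy
\[
\dot\xi=F(\xi)+k_sMe_0-\dot P_Ne_2,
\]
where $F$ collects the terms $\alpha_i,\beta_i$ and $e_0,e_1,e_2$ are the unit
vectors. For $\eps=0$ the equilibria are $\xi=\pi(M):=(p_0,p_1,p_2)(M)$. The
matrix $DF$ is irreducible, has nonnegative off-diagonal entries, and has
column sums $0,0,-\alpha_2'$. So it is Hurwitz, and
$E(M)=-DF(\pi(M))^{-1}$ has positive entries. In particular,
$\pi'=k_sEe_0$ has positive entries.

We use Fenichel's theorem~\cite{F79} in the following form. A compact piece of
a smooth manifold of equilibria at $\eps=0$, along which the fast Jacobian is
Hurwitz, persists for small $\eps$ as a locally invariant graph. This graph
attracts nearby solutions exponentially, with asymptotic phase, and it has any
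prescribed finite smoothness in the slow variables and $\eps$. Over any given
compact rectangle in $W$ we thus have a graph
$\xi=\pi(M)+\eps q(M,P_N)+O(\eps^2)$. The terms of order $\eps$ in the
invariance equation give $\pi'U=DF\,q-Ze_2$, so the $P_2$-component of $q$ is
\[
q_2=-\lambda(M)\,U(P_N)-\mu(M)\,Z(M),\qquad
\lambda=e_2^TE\pi'>0,\quad \mu=e_2^TEe_2 .
\]
Substitute this in~(\ref{slow}), and note that
$(B_0\circ\ell)'(p_2(M))=Z'(M)/p_2'(M)$. In the time $\tau=\eps t$, the flow on
the graph is
\begin{equation}\label{planar}
\frac{d}{d\tau}\begin{pmatrix}M\\P_N\end{pmatrix}
=\begin{pmatrix}U(P_N)\\Z(M)\end{pmatrix}+\eps f(M,P_N)+O(\eps^2),
\end{equation}
where
\[
f=\begin{pmatrix}A_1(m(P_N))-A_1(M)\\
q_2\,Z'(M)/p_2'(M)+B_1(p_N(M))-B_1(P_N)\end{pmatrix}.
\]
Hence
\[
\operatorname{div}f=\rho-A_1'(M)-B_1'(P_N),\qquad
\rho=-\frac{\lambda(M)}{p_2'(M)}\,Z'(M)\,U'(P_N)\ge0 .
\]
The function $\rho$ does not depend on $A_1,B_1$. It is positive at points with
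both coordinates outside the sides of $Q$, and there are such points
arbitrarily near the corners of $Q$.

Now we find a limit cycle of~(\ref{planar}) by the Pontryagin--Melnikov method.
For $\eps=0$ the system is Hamiltonian, with first integral
\[
H=\int_a^MZ(s)\,ds-\int_{m^{-1}(b')}^{P_N}U(s)\,ds .
\]
This is a sum of two nonnegative convex functions of one variable. It vanishes
exactly on $Q$ and has no critical points outside $Q$. For small $h>0$, the set
$D_h=\{H\le h\}$ is therefore a compact convex neighborhood of $Q$ in $W$,
bounded by a periodic orbit. Its projection to the $M$-axis grows strictly with
$h$. Fix two such levels $h_1<h_2$, and take the compact rectangle above to
contain $D_{h_2}$ in its interior. Define
\[
I(h)=\iint_{D_h}\rho>0,\qquad
N(h)=\iint_{D_h}\bigl(A_1'(M)+B_1'(P_N)\bigr)>0 .
\]
The unperturbed speed is $|\nabla H|$, so the divergence theorem gives
$\oint_{H=h}\nabla H\cdot f\,d\tau=I(h)-N(h)$. On a transversal parametrized by
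$H\in[h_1,h_2]$, the return map of~(\ref{planar}) is thus
\begin{equation}\label{return}
h\mapsto h+\eps\,\bigl(I(h)-N(h)\bigr)+O(\eps^2),
\end{equation}
with the remainder bounded in $C^1$.

It remains to choose $A_1$ and $B_1$. Let $B_1'$ be a small positive constant,
and let $A_1'$ equal the same constant on the projection of $D_{h_1}$, so that
$N(h_1)<I(h_1)$. Make $A_1'$ so large on part of the rest of the projection of
$D_{h_2}$ that $N(h_2)>I(h_2)$. By Sard's theorem, after multiplying $A_1$ and
$B_1$ by a constant near $1$, we may assume in addition that $1$ is a regular
value of $I/N$ on $[h_1,h_2]$. Then $I-N$ has negative derivative at its first
zero in this interval. By the implicit function theorem,~(\ref{return}) has a
fixed point with multiplier in $(0,1)$ for all small $\eps>0$. The
corresponding periodic orbit is exponentially stable within the invariant
graph. Since the graph attracts exponentially, the orbit is orbitally
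exponentially stable for the five-dimensional model.
\end{proof}

\begin{corollary}
For every $\eta>0$ there is an admissible delay-free model with
$\max|S'|<1+\eta$ and a stable limit cycle. There is also an admissible
delay-free model with a stable limit cycle whose characteristics are those of
Goldbeter's model with the constants in the table and $v_s=0.5$.
\end{corollary}

\begin{proof}
If $|S'(M^*)|>1$, then $S(S(b))>b$ for $b$ slightly above $M^*$, and
Theorem~\ref{osc} applies. The second assertion therefore follows from
Proposition~\ref{table}. For the first, keep Goldbeter's protein equations and
put $c=v_d/k_s$. Then $p_N$ maps $[0,c)$ diffeomorphically onto $[0,\infty)$.
Any smooth $S:[0,c)\to(0,c)$ with $S'<0$ is the spiderweb map of the admissible
model with $\delta(M)=M$ and $g=S\circ p_N^{-1}$. Take
\[
S(M)=\frac c2-\frac c4\tanh\frac{(4+2\eta)(M-c/2)}{c},
\]
for which $\max|S'|=|S'(M^*)|=1+\eta/2$.
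\end{proof}

Thus, among tests for admissible models that use only the characteristics, the
small-gain condition is optimal even without delay, apart from the borderline
case in which~(\ref{sg}) fails only through equality. We have not settled that
case. Nor have we found the exact range of global stability for the particular
constants in the table: Proposition~\ref{table} reaches $v_s=0.5$, while the
Hopf bifurcation reported in~\cite{AS08} is at $v_s\approx0.638$.

\begin{thebibliography}{99}

\bibitem{AS03} D. Angeli and E.D. Sontag, ``Monotone control systems,''
{\em IEEE Trans. Automat. Control\/} 48 (2003), 1684--1698.

\bibitem{AS04} D. Angeli and E.D. Sontag, ``An analysis of a circadian model
using the small-gain approach to monotone systems,'' arXiv:math/0312062 (2003).

\bibitem{AS08} D. Angeli and E.D. Sontag, ``Oscillations in I/O monotone
systems under negative feedback,'' {\em IEEE Trans. Automat. Control\/} 53
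(2008), 166--176; arXiv:q-bio/0701018.

\bibitem{ArS06} M. Arcak and E.D. Sontag, ``Diagonal stability of a class of
cyclic systems and its connection with the secant criterion,''
{\em Automatica\/} 42 (2006), 1531--1537.

\bibitem{ArS08} M. Arcak and E.D. Sontag, ``A passivity-based stability
criterion for a class of biochemical reaction networks,''
{\em Math. Biosci. Eng.\/} 5 (2008), 1--19.

\bibitem{E07} G.A. Enciso, ``A dichotomy for a class of cyclic delay
systems,'' {\em Math. Biosci.\/} 208 (2007), 63--75.

\bibitem{F79} N. Fenichel, ``Geometric singular perturbation theory for
ordinary differential equations,'' {\em J. Differential Equations\/} 31 (1979),
53--98.

\bibitem{G95} A. Goldbeter, ``A model for circadian oscillations in the
{\em Drosophila\/} period protein (PER),'' {\em Proc. R. Soc. Lond. B\/} 261
(1995), 319--324.

\bibitem{JAS08} M.R. Jovanovi\'c, M. Arcak and E.D. Sontag, ``A passivity-based
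approach to stability of spatially distributed systems with a cyclic
interconnection structure,'' {\em IEEE Trans. Automat. Control\/} 53 (2008),
75--86.

\bibitem{T91} C.D. Thron, ``The secant condition for instability in biochemical
feedback control, I and II,'' {\em Bull. Math. Biol.\/} 53 (1991), 383--424.

\bibitem{TO78} J.J. Tyson and H.G. Othmer, ``The dynamics of feedback control
circuits in biochemical pathways,'' {\em Prog. Theor. Biol.\/} 5 (1978), 1--62.

\bibitem{WDS10} L. Wang, P. De Leenheer and E.D. Sontag, ``Conditions for
global stability of monotone tridiagonal systems with negative feedback,''
{\em Systems Control Lett.\/} 59 (2010), 130--138.

\end{thebibliography}

\end{document}
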